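\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb}
\begin{document}
\begin{frontmatter}

\title{Safe control of a double integrator in a moving polytope that never becomes empty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper considers a chain of integrators that has to remain in a bounded polytope whose facets are translated by an unknown environment. We ask whether bounded inputs suffice if the polytope is only known to remain nonempty. For the double integrator with bounded facet accelerations and a suitable initial velocity, they do. A causal controller keeps the input in the convex hull of the current accelerations of the intersection points of the facet hyperplanes. It is explicit if the polytope retains an interior point. For two-sided constraints, the resulting input bound cannot be improved, even with full preview. In particular, a vehicle can stay between any number of leaders and followers within their own acceleration limits. If the facets move independently, affine environment feedback can be safe on all horizons if and only if a cone of Farkas multipliers is simplicial. For three or more integrators, the same condition is necessary for any controller with bounded input.
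\end{abstract}

\begin{keyword}
Time-Varying Constraints, Disturbance Feedback, Input Constraints, Smooth Selection
\end{keyword}

\end{frontmatter}

\section{Introduction}
An automated vehicle in mixed traffic has to respect constraints that other drivers move. During a lane change, for instance, it must stay ahead of two followers and behind two leaders. Some assumption on these drivers is unavoidable, since no controller is safe once the gap disappears. It is less clear whether anything else has to be assumed.

Predictive controllers for such problems usually require one trajectory that satisfies all predicted constraints \citep{Liu19,Batkovic23}. \cite{Buschermoehle24} remove this requirement. Building on \cite{Goulart06} and \cite{Nair22}, they optimize over affine feedback from the environment state, so that the constraint sets of different environment trajectories may be disjoint. Their guarantees start from a feasible optimal control problem and from a terminal region that the environment eventually leaves free. This raises the question of how far environment feedback can go. \emph{If the facets move with bounded inputs and each individual constraint set is nonempty, is there a safe controller with bounded inputs?}

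For a single integrator, the answer is classical. By the error bound of \cite{Hoffman52}, a nonempty polytope moves at a speed proportional to that of its facets, and the sweeping process of \cite{Moreau77} follows it causally. The resulting velocity jumps, so this argument does not extend to vehicles. For second-order systems, \cite{Alyaseen25} construct barrier functions for fixed polytopic constraints with input bounds. \cite{Matias26} treat moving obstacles and leave recursive feasibility under input bounds open. The closest mathematical result is the lemma of \cite{Ilmanen93}, see also \cite{Bernard10}, which inserts a function with Lipschitz derivative between a semiconvex and a semiconcave function. It is scalar and uses both functions in their entirety. The work on smooth selections by \cite{Fefferman16} and \cite{Jiang26} covers vector-valued problems and gives criteria for solvability, again in terms of the entire trajectory.

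In this work, we answer the question for chains of integrators and bounded polytopes with fixed normals. For the double integrator, we give a causal law whose position, velocity and acceleration are one and the same convex combination of those of the intersection points of the facet hyperplanes (Proposition~\ref{prop:main}). The law prescribes the initial velocity and uses the current facet accelerations, but no prediction. To our knowledge, this is the first causal second-order counterpart of Hoffman's bound. Its input bound is exact for two-sided constraints (Proposition~\ref{prop:opt}), and it persists under sampling if the polytope is always more than half a sampling period away from collapsing (Proposition~\ref{prop:sampled}). For independently moving facets, we then show that one condition on the normals decides both whether affine feedback can be safe on all horizons and whether bounded inputs suffice for three or more integrators (Propositions~\ref{prop:linear}--\ref{prop:affine}). The platoon of \cite{Buschermoehle24} satisfies this condition, whereas a lane change does not.

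Our law lexicographically minimizes the rates at which the facets are approached. It is thus a weighted version of the nucleolus of \cite{Schmeidler69}, and we use the characterization of \cite{Kohlberg71}. Time-to-collision as a control variable goes back to \cite{Lee76}, and \cite{Zeng21} optimize barrier decay rates online. Our gains are limits of weighted least-squares solutions, as in \cite{Vavasis96}. The new observation is that the velocity selected in this way has a bounded derivative.

\subsection{Notation}
We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $\circ$ for the entrywise product. Vector inequalities hold entrywise. For an index set $J$, $F_J$ and $b_J$ consist of the corresponding rows, $J^c$ is the complement, and $\mathbf 1_J$ is the indicator vector. The vector of ones is $\mathbf 1$. For a set $\mathcal K$ of matrices, $\mathcal Kb:=\{Kb\,|\,K\in\mathcal K\}$.

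\section{Preliminaries and setup}
\subsection{Problem formulation}
Consider the chain of $r$ integrators
\begin{equation}
p^{(r)}=u,\qquad p(t),u(t)\in\mathbb R^n,
\end{equation}
subject to $p(t)\in\mathcal X(b(t))$, where
\begin{equation}
\mathcal X(b):=\{p\in\mathbb R^n\,|\,Fp\le b\},\qquad F\in\mathbb R^{\nu\times n}.
\end{equation}
In the notation of \cite{Buschermoehle24}, $b=g-Go$ with environment state $o$. The following assumption holds throughout.

\begin{assum}\label{assum:bounded}
The constraint sets are bounded, i.e., $\mathcal X(0)=\{0\}$.
\end{assum}

We call $b\in\mathbb R^\nu$ \emph{feasible} if $\mathcal X(b)\ne\emptyset$ and \emph{strictly feasible} if $Fp<b$ for some $p$. Trajectories $b(\cdot)$ of the environment and $p(\cdot)$ of the plant are defined on a compact interval, by default $[0,T]$, and have a Lipschitz $(r-1)$-th derivative. An environment trajectory is \emph{(strictly) admissible} if every $b(t)$ is (strictly) feasible. A plant trajectory is \emph{safe} if $Fp(t)\le b(t)$ for all $t$.

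A controller assigns a plant trajectory, including its initial state, to each environment trajectory under consideration. It is \emph{causal} if, for every $t>0$, the restriction of $p$ to $[0,t]$ depends only on that of $b$. A causal controller may therefore use the current environment input $b^{(r)}$. Corollary~\ref{cor:delay} treats the case in which only the environment state is measured.

A \emph{basis} is a set $I$ of $n$ rows for which $F_I$ is invertible. The corresponding hyperplanes meet in the point $K_Ib:=F_I^{-1}b_I$, which need not belong to $\mathcal X(b)$. Let
\begin{equation}
\mathcal K:=\operatorname{conv}\{K_I\,|\,I\text{ a basis}\},\qquad \chi:=\max_I\|F_I^{-1}\|.
\end{equation}
The set $\mathcal K$ is compact. Every $K\in\mathcal K$ satisfies $KFp=p$ for all $p$ and $\|K\|\le\chi$. We use the known fact \citep{BenTal90} that, for every positive diagonal matrix $W$,
\begin{equation}
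K_W:=(F^\top WF)^{-1}F^\top W\in\mathcal K.\label{equ:wls}
\end{equation}
Indeed, Cramer's rule and the Cauchy--Binet formula express $K_W$ as the average of the $K_I$ with weights proportional to $\det(F_I)^2\prod_{j\in I}W_{jj}$.

\subsection{Control law}
Define the cone of Farkas multipliers
\begin{equation}
\mathcal Y:=\{y\in\mathbb R^\nu\,|\,y\ge0,\ F^\top y=0\}.
\end{equation}
An index set $J$ is \emph{balanced} if it is the support of some $y\in\mathcal Y$, and we say that $y$ balances $J$. By Stiemke's lemma, $J$ is balanced if and only if $F_J\xi\le0$ implies $F_J\xi=0$. In particular, the set of all rows is balanced by Assumption~\ref{assum:bounded}. A vector $\lambda\in\mathbb R^\nu$ is \emph{balanced} if all of its upper level sets $\{j\,|\,\lambda_j\ge\theta\}$ are balanced.

Given a slack $s=b-Fp>0$, facet velocities $c$ and a plant velocity $w$, we define the \emph{closing rates} $\lambda$ by
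\begin{equation}
s\circ\lambda=Fw-c.\label{equ:rates}
\end{equation}
If $\lambda_j>0$, then $1/\lambda_j$ is the time-to-collision with facet $j$.

\begin{lem}\label{lem:phi}
\emph{(Balanced velocity)} For all $s>0$ and $c\in\mathbb R^\nu$, exactly one velocity $w=:\phi(s,c)$ has balanced closing rates. It lexicographically minimizes the rates sorted in decreasing order. The map $\phi$ is locally Lipschitz and satisfies $\phi(s,0)=0$ and
\begin{equation}
\phi(s,c)-\phi(s,\tilde c)\in\mathcal K(c-\tilde c).\label{equ:incr}
\end{equation}
\end{lem}
\begin{pf}
The sorted rates are continuous in $w$, and the largest one has compact sublevel sets by Assumption~\ref{assum:bounded}. Hence, a lexicographic minimizer $w$ exists. If one of its upper level sets $J$ were not balanced, there would be $\xi$ with $F_J\xi\le0$ and $F_J\xi\ne0$. A small step along $\xi$ would lower one of the $|J|$ largest rates, raise none of them, and keep all other rates below them. This contradicts minimality.

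Now let $w$ and $\tilde w$ have balanced rates $\lambda$ and $\tilde\lambda$ for the data $(s,c)$ and $(s,\tilde c)$. Let $\theta_1>\theta_2>\dots$ be the values taken by $\lambda$ or $\tilde\lambda$, and let $y^i$ and $\tilde y^i$ balance $\{j\,|\,\lambda_j\ge\theta_i\}$ and $\{j\,|\,\tilde\lambda_j\ge\theta_i\}$. Set
\begin{equation*}
y:=\sum_i\epsilon^i(y^i-\tilde y^i),\qquad e:=s\circ(\lambda-\tilde\lambda).
\end{equation*}
If $\lambda_j=\theta_i>\tilde\lambda_j$, the leading term of $y_j$ is $\epsilon^iy^i_j>0$. The case $\lambda_j<\tilde\lambda_j$ is symmetric. Thus, we can fix $\epsilon>0$ such that $y_je_j>0$ whenever $e_j\ne0$. For $\eta>0$, put $W_{jj}:=y_j/e_j$ if $e_j\ne0$ and $W_{jj}:=1/\eta$ otherwise. Then $K_WW^{-1}y=0$ because $F^\top y=0$, and $W^{-1}y\to e$ as $\eta\to0$. By \eqref{equ:wls}, a limit point $K\in\mathcal K$ of $K_W$ satisfies $Ke=0$. Since $e=F(w-\tilde w)-(c-\tilde c)$, we obtain $w-\tilde w=K(c-\tilde c)$. This proves \eqref{equ:incr} and, for $c=\tilde c$, uniqueness.

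The vector $\lambda=0$ is balanced, so $\phi(s,0)=0$. Hence, $\|\phi(s,c)\|\le\chi\|c\|$, and the rates are locally bounded in $(s,c)$. If $\tilde\lambda$ denotes the rates of $\phi(\tilde s,\tilde c)$, then \eqref{equ:rates} shows that
\begin{equation*}
\phi(\tilde s,\tilde c)=\phi\big(s,\tilde c+(\tilde s-s)\circ\tilde\lambda\big).
\end{equation*}
Together with \eqref{equ:incr}, this gives local Lipschitz continuity. $\hfill\square$
\end{pf}

For $r=2$, we propose to move the plant according to
\begin{equation}
\dot p=\phi(b-Fp,\dot b),\label{equ:law}
\end{equation}
that is, to apply the time derivative of the right-hand side as the input. Like any nucleolus, $\phi$ can be evaluated by a sequence of linear programs.

\section{Main Results}
We begin with two properties of the balanced velocity $w=\phi(s,c)$ at $s=b-Fp>0$. Let $\bar\lambda$ be the largest closing rate, and let $y$ balance the set of rows that attain it. Then $y^\top b=y^\top s>0$, and \eqref{equ:rates} gives $-y^\top c=\bar\lambda\,y^\top s$. Hence,
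\begin{equation}
y^\top(b+hc)=(1-h\bar\lambda)\,y^\top s\qquad\forall\,h\ge0.\label{equ:top}
\end{equation}
The left-hand side is nonnegative if $b+hc$ is feasible and positive if it is strictly feasible. Since the extrapolated slack is $s\circ(\mathbf 1-h\lambda)$, it follows that
\begin{equation}
b+hc\text{ feasible}\implies p+hw\in\mathcal X(b+hc).\label{equ:ttc}
\end{equation}
In words, the plant satisfies every time-to-collision requirement that can be satisfied at all. The second property is the following.

\begin{lem}\label{lem:gain}
\emph{(Common gain)} Let $s>0$ and let $\lambda$ be balanced. Then there is $K\in\mathcal K$ such that $K(s\circ\mu)=0$ for every $\mu\in\mathbb R^\nu$ that satisfies $\mu_j=\mu_{j'}$ whenever $\lambda_j=\lambda_{j'}$.
\end{lem}
\begin{pf}
Let $J_1\subset\dots\subset J_L=\{1,\dots,\nu\}$ be the nonempty upper level sets of $\lambda$, balanced by $y^1,\dots,y^L$. For $\epsilon>0$, set $z^i:=\sum_{i'\le i}\epsilon^{i'}y^{i'}$ and $W_{jj}:=z^L_j/s_j>0$. Since $F^\top z^i=0$, we have $K_WW^{-1}z^i=0$. The $j$-th entry of $W^{-1}z^i$ is $s_jz^i_j/z^L_j$. It vanishes for $j\notin J_i$ and tends to $s_j$ as $\epsilon\to0$ for $j\in J_i$. Hence, any limit point $K\in\mathcal K$ of $K_W$ annihilates $s\circ\mathbf 1_{J_i}$ for all $i$. Every $\mu$ as in the statement is a linear combination of the $\mathbf 1_{J_i}$. $\hfill\square$
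\end{pf}

\begin{prop}\label{prop:main}
\emph{(Safety with bounded acceleration)} Let $r=2$, let $b(\cdot)$ be strictly admissible, and let $Fp_0<b(0)$. Then \eqref{equ:law} has a unique solution on $[0,T]$ with $p(0)=p_0$. It depends causally on $b$, satisfies $Fp<b$, and has a Lipschitz derivative. For almost every $t$, there is $K(t)\in\mathcal K$ with
\begin{equation}
p=K(t)b,\qquad\dot p=K(t)\dot b,\qquad\ddot p=K(t)\ddot b.\label{equ:jet}
\end{equation}
In particular, $\|u(t)\|\le\chi\|\ddot b(t)\|$ almost everywhere.
\end{prop}
\begin{pf}
By Lemma~\ref{lem:phi}, a unique solution exists as long as $s=b-Fp$ remains in a compact subset of the positive orthant. Uniqueness implies causality. The solution satisfies $\|\dot p\|\le\chi\|\dot b\|$ and $\dot s=-\lambda\circ s$. By compactness of $[0,T]$, there is $\eta>0$ such that $b(t)-\eta\mathbf 1$ is feasible for all $t$. With $y$ as in \eqref{equ:top} and $y^\top\mathbf 1=1$, we get $y^\top s=y^\top b\ge\eta$, and thus
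\begin{equation*}
\bar\lambda=-\frac{y^\top\dot b}{y^\top s}\le C:=\frac1\eta\max_t\|\dot b(t)\|.
\end{equation*}
Therefore, $s(t)\ge e^{-Ct}s(0)$, and the solution exists on $[0,T]$. By Lemma~\ref{lem:phi} and \eqref{equ:rates}, $\dot p$ and $\lambda$ are Lipschitz.

A zero of $\lambda_j-\lambda_{j'}$ at which this function has a nonzero derivative is isolated, so there are only countably many such zeros. Hence, for almost every $t$, the derivatives $\ddot b$, $\ddot p$ and $\dot\lambda$ exist, and $\lambda_j=\lambda_{j'}$ implies $\dot\lambda_j=\dot\lambda_{j'}$. At such a time,
\begin{equation}
s=s\circ\mathbf 1,\quad\dot s=-s\circ\lambda,\quad\ddot s=s\circ(\lambda\circ\lambda-\dot\lambda)\label{equ:slackjet}
\end{equation}
all have the form required by Lemma~\ref{lem:gain}. Thus, one matrix $K\in\mathcal K$ annihilates $b-Fp$, $\dot b-F\dot p$ and $\ddot b-F\ddot p$, which is \eqref{equ:jet}. $\hfill\square$
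\end{pf}

By \eqref{equ:jet}, the law is an environment feedback with a scheduled gain, and no derivative of the gain appears in the input. The bound does not depend on the horizon, the facet speeds or the width of the polytope. It therefore survives when the polytope degenerates.

\begin{cor}\label{cor:closed}
\emph{(Degenerate constraint sets)} Let $r=2$. There is a causal controller that, for every admissible $b(\cdot)$ and every $p_0\in\mathcal X(b(0))$, produces a safe trajectory with $p(0)=p_0$ satisfying \eqref{equ:jet} almost everywhere.
\end{cor}
\begin{pf}
Let $p^m$ be the solution from Proposition~\ref{prop:main} for $b+\mathbf 1/m$, $m\in\mathbb N$. Since $\|\dot p^m\|\le\chi\|\dot b\|$ and $\|\ddot p^m\|\le\chi\|\ddot b\|$, this sequence is relatively compact in $C^1$. Let $p$ be its limit along a free ultrafilter on $\mathbb N$, chosen once for all $b$ and $p_0$. Then $p$ is safe and causal. Along a subsequence, $p^m\to p$ in $C^1$ and $\ddot p^m\to\ddot p$ weakly in $L^2$. For fixed $\xi_0,\xi_1,\xi_2\in\mathbb Q^n$, \eqref{equ:jet} gives, almost everywhere,
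\begin{equation*}
\sum_{i=0}^2\xi_i^\top(p^m)^{(i)}\le\max_I\sum_{i=0}^2\xi_i^\top K_Ib^{(i)}+O(1/m).
\end{equation*}
These countably many inequalities pass to the weak limit. By separation, they imply \eqref{equ:jet} for $p$. $\hfill\square$
\end{pf}

\begin{rem}
The law \eqref{equ:law} fixes the initial velocity. If the facets start at rest, so does the plant. Some restriction is necessary, since a plant that starts close to a facet may be too fast to stop. In the setting of Proposition~\ref{prop:main}, a mismatch $e$ in the initial velocity can be absorbed by adding $t(1-t/h)^2e$ to $p$ on $[0,h]$. This is safe for small $h$ and costs an additional acceleration of at most $4\|e\|/h$ on that interval.
\end{rem}

Next, we show that the input bound is exact for two-sided constraints $b^-\le Hp\le b^+$, that is, for $F=(H^\top,-H^\top)^\top$ and $b$ composed of $b^+$ and $-b^-$.

\begin{prop}\label{prop:opt}
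\emph{(Preview does not help)} Let $r=2$ and let the constraints be two-sided. Let $\mathcal V$ be a product of nonempty compact intervals, let $\mathcal U\subseteq\mathbb R^n$ be closed and convex, and consider environment trajectories with $\ddot b^+,\ddot b^-\in\mathcal V$. The following statements are equivalent.
\begin{itemize}
\item[(a)] $H_I^{-1}a_I\in\mathcal U$ for all bases $I$ of $H$ and all $a\in\mathcal V$.
\item[(b)] A causal controller is safe with $u\in\mathcal U$ for all admissible trajectories.
\item[(c)] For each strictly admissible trajectory, there is a safe plant trajectory with $u\in\mathcal U$.
\end{itemize}
\end{prop}
\begin{pf}
A basis of $F$ consists of a basis of $H$ and a choice of side for each of its rows. Thus, (a) implies $\mathcal K\ddot b\subseteq\mathcal U$, and (b) follows from Corollary~\ref{cor:closed}. Clearly, (b) implies (c).

Assume (c), and fix $I$ and $a$. Let $q(t):=\frac12t^2H_I^{-1}a_I$ and $b^\pm_j(t):=\frac12a_jt^2\pm\rho_j$. We choose $\rho_j=\eta>0$ for $j\in I$, and the other $\rho_j$ so large that $b^-<Hq<b^+$ on $[0,T]$. Every safe $p$ satisfies $\|p-q\|\le\chi\eta$. The quotient $4T^{-2}(p(T)-2p(T/2)+p(0))$ is a weighted average of $u$ and hence lies in $\mathcal U$. As $\eta\to0$, it tends to $H_I^{-1}a_I$, which proves (a). $\hfill\square$
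\end{pf}

We now turn to the sampled double integrators used by \cite{Buschermoehle24}. With sampling time $\delta$ and inputs $u_k$ and $a_k$ held constant between samples,
\begin{equation}
\begin{aligned}
p_{k+1}&=p_k+\delta w_k+\tfrac{\delta^2}2u_k,&w_{k+1}&=w_k+\delta u_k,\\
b_{k+1}&=b_k+\delta c_k+\tfrac{\delta^2}2a_k,&c_{k+1}&=c_k+\delta a_k.
\end{aligned}\label{equ:zoh}
\end{equation}
Here, the subscript $k$ denotes time. We write $s_k:=b_k-Fp_k$ and $\sigma_k:=s_k+\frac\delta2(c_k-Fw_k)$.

\begin{prop}\label{prop:sampled}
\emph{(Sampled-data law)} Suppose that $b_k+\frac\delta2c_k$ is strictly feasible for all $k\ge0$, that $s_0>0$, and that $w_0=\phi(s_0,c_0)$. Then
\begin{equation}
u_k=\delta^{-1}\big(\phi(\sigma_k,c_k+\delta a_k)-w_k\big)\label{equ:dlaw}
\end{equation}
is well defined, and the plant is safe at and between the sampling instants. Moreover, $u_k\in\mathcal Ka_k$, $w_k\in\mathcal Kc_k$, and \eqref{equ:ttc} holds at every sampling instant.
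\end{prop}
\begin{pf}
We first show that motion at constant velocity preserves balancedness. Let $w=\phi(s,c)$ at $s=b-Fp>0$, and let $b+hc$ be strictly feasible for some $h\ge0$. By \eqref{equ:top}, $h\bar\lambda<1$. Hence, the slack $s^h=s\circ(\mathbf 1-h\lambda)$ of $p+hw$ with respect to $b+hc$ is positive. The new rates $\lambda_j/(1-h\lambda_j)$ have the same upper level sets as $\lambda$, so that
\begin{equation}
s^h>0\quad\text{and}\quad w=\phi(s^h,c).\label{equ:drift}
\end{equation}

Suppose inductively that $s_k>0$ and $w_k=\phi(s_k,c_k)$. Then \eqref{equ:drift} with $h=\delta/2$ yields $\sigma_k>0$ and $w_k=\phi(\sigma_k,c_k)$. The input \eqref{equ:dlaw} produces $w_{k+1}=\phi(\sigma_k,c_{k+1})$, and \eqref{equ:incr} gives $u_k\in\mathcal Ka_k$. By \eqref{equ:zoh},
\begin{equation*}
b_{k+1}=(b_k+\tfrac\delta2c_k)+\tfrac\delta2c_{k+1},
\end{equation*}
and the same identity holds for $p$ and $w$. In particular, $b_{k+1}$ is the midpoint of $b_k+\frac\delta2c_k$ and $b_{k+1}+\frac\delta2c_{k+1}$, and hence strictly feasible. A second application of \eqref{equ:drift}, now with slack $\sigma_k$ and velocities $c_{k+1}$ and $w_{k+1}$, gives $s_{k+1}>0$ and $w_{k+1}=\phi(s_{k+1},c_{k+1})$. This completes the induction and implies $w_k\in\mathcal Kc_k$ and \eqref{equ:ttc}. Finally, the slack at time $(k+\theta)\delta$, $\theta\in[0,1]$, equals
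\begin{equation}
(1-\theta)^2s_k+2\theta(1-\theta)\sigma_k+\theta^2s_{k+1}>0.\label{equ:bezier}
\end{equation}
$\hfill\square$
\end{pf}

The policies of \cite{Buschermoehle24} observe the environment state $(b_k,c_k)$ but not the input $a_k$. This delay can be compensated by a margin of order $\delta^2$ and a slightly larger input.

\begin{cor}\label{cor:delay}
\emph{(Feedback from the environment state)} Let $\|a_k\|\le\bar a$, let $M\ge1$ be an integer, and set $\beta:=\frac12(M+1)\delta^2\|F\|\chi\bar a$. Suppose that the hypotheses of Proposition~\ref{prop:sampled} hold for the tightened constraints $b_k-\beta\mathbf 1$. Let $u^*_k$ be the resulting input, with $u_k^*:=0$ for $k<0$. Then
\begin{equation*}
u_k:=(1+1/M)\,u^*_{k-1}-(1/M)\,u^*_{k-M-1}
\end{equation*}
uses only environment states up to time $k$, satisfies $\|u_k\|\le(1+2/M)\chi\bar a$, and is safe for the original constraints from the same initial state.
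\end{cor}
\begin{pf}
The first two claims follow from $a_{k-1}=(c_k-c_{k-1})/\delta$ and $\|u_k^*\|\le\chi\bar a$. Let $(p^*,w^*)$ be the trajectory driven by $u^*$, and put $e_k:=p^*_k-p_k+\frac\delta2(w^*_k-w_k)$ and $e_{-1}:=0$. Then $e_0=0$ and $e_{k+1}-2e_k+e_{k-1}=\delta^2(u^*_k-u_k)$. The solution of this recursion is
\begin{equation*}
e_{k+1}=\delta^2\sum_{i=0}^{M-1}(1-i/M)\,u^*_{k-i},
\end{equation*}
so that $\|Fe_k\|\le\beta$. We have $p^*_k-p_k=(e_{k-1}+e_k)/2$. As in \eqref{equ:bezier}, $p^*-p$ is therefore a convex combination of the $e_k$ at all times. $\hfill\square$
\end{pf}

It remains to determine when an affine law can replace \eqref{equ:law}, and what happens for $r\ge3$. The cone $\mathcal Y$ contains a positive vector and therefore spans $\ker F^\top$. We call it \emph{simplicial} if the generators of its extreme rays are linearly independent. This holds, for example, for simplices and boxes. The following observation is a conic version of the known optimality of affine policies for simplex uncertainty \citep{Bertsimas12}.

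\begin{prop}\label{prop:linear}
\emph{(Linear feedback)} If $\mathcal Y$ is simplicial, there is a matrix $K$ with $Kb\in\mathcal X(b)$ for all feasible $b$. Hence, for every $r$, the trajectory $p=Kb$ with input $u=Kb^{(r)}$ is safe for all admissible $b(\cdot)$.
\end{prop}
\begin{pf}
Let the rows of $Y$ generate the extreme rays of $\mathcal Y$. Then $Y$ has full row rank and $\ker Y=\operatorname{ran}F$. By Farkas' lemma, $b$ is feasible if and only if $Yb\ge0$. Thus, every column of a right inverse of $Y$ is feasible. Replacing each column by the slack of a point in its polytope gives a right inverse $\Sigma$ with nonnegative entries. The map $b\mapsto b-\Sigma Yb$ takes values in $\ker Y$ and hence equals $FK$ for some $K$. For feasible $b$, we obtain $b-FKb=\Sigma Yb\ge0$. $\hfill\square$
\end{pf}

The converse statements let all facets move independently. They rest on the following lemma, which is proved in the appendix. For an index set $J$, let $D_J$ be the space of all $y\in\ker F^\top$ whose support is contained in $J$.

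\begin{lem}\label{lem:pair}
\emph{(Incompatible balanced sets)} If $\mathcal Y$ is not simplicial, there are balanced sets $P$ and $Q$ with $D_P+D_Q\ne D_{P\cup Q}$.
\end{lem}

\begin{prop}\label{prop:jerk}
\emph{(Three or more integrators)} Let $r\ge3$ and suppose that $\mathcal Y$ is not simplicial. Then there are $\gamma,\epsilon_0>0$ and strictly admissible trajectories $b_\epsilon$ on $[-1,1]$, $0<\epsilon\le\epsilon_0$, with the following properties. They are polynomials of degree at most two with uniformly bounded coefficients, and every plant trajectory that is safe for $b_\epsilon$ satisfies
\begin{equation*}
\operatorname*{ess\,sup}_t\|u(t)\|\ge\gamma\,\epsilon^{2-r}.
\end{equation*}
\end{prop}
\begin{pf}
\emph{Part I (Construction):} Take $P$ and $Q$ from Lemma~\ref{lem:pair}. Choose $d$ orthogonal to $D_P+D_Q$ and $y^\circ\in D_{P\cup Q}$ with $d^\top y^\circ\ne0$. Orthogonality means that $d_P=F_P\xi^P$ and $d_Q=F_Q\xi^Q$ for some $\xi^P,\xi^Q\in\mathbb R^n$. After scaling, $\|d-F\xi^P\|\le1$ and $\|d-F\xi^Q\|\le1$. For $0<\epsilon\le1$, let
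\begin{equation*}
b_\epsilon(t):=\epsilon^2\mathbf 1_{P^c}+\epsilon t\,d+t^2\mathbf 1_{Q^c}+\epsilon^4\mathbf 1.
\end{equation*}
The point $\epsilon t\xi^P$ has slack at least $\epsilon^4$ in every row if $|t|\le\epsilon$, and the point $\epsilon t\xi^Q$ has this property if $|t|\ge\epsilon$. Hence, $b_\epsilon$ is strictly admissible.

\emph{Part II (Lower bound):} Let $L\ge1$, $\gamma:=L^{-r}$ and $\epsilon\le\epsilon_0:=1/L$. Suppose that $p$ is safe with $\|u\|\le\gamma\epsilon^{2-r}$, and let $s:=b_\epsilon-Fp\ge0$. Below, $C$ denotes constants that do not depend on $L$, $\epsilon$ or $p$. Since $b_\epsilon^{(r)}=0$, we have $\|s^{(r)}\|\le C\gamma\epsilon^{2-r}$. Multiplying $s$ by vectors that balance $P$ and $Q$ eliminates both $p$ and $d$, and gives
\begin{equation*}
s_j(t)\le C(t^2+\epsilon^4)\ \ (j\in P),\qquad s_j(t)\le C\epsilon^2\ \ (j\in Q).
\end{equation*}
By Taylor's theorem and the equivalence of norms on polynomials of degree less than $r$, for $0<h\le1$,
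\begin{equation*}
|\dot s_j(0)|\le C\Big(h^{-1}\max_{|t|\le h}|s_j(t)|+h^{r-1}\gamma\epsilon^{2-r}\Big).
\end{equation*}
For $j\in P$, the choice $h=\epsilon^2$ yields the bound $C(\epsilon^2+\gamma\epsilon^r)$. For $j\in Q$, the choice $h=L\epsilon$ yields $C(\epsilon/L+\gamma L^{r-1}\epsilon)$. Both are at most $C\epsilon/L$. On the other hand, $\dot s(0)=\epsilon d-F\dot p(0)$, and $y^\circ\in\ker F^\top$ is supported in $P\cup Q$. Therefore,
\begin{equation*}
\epsilon\,|d^\top y^\circ|=|\dot s(0)^\top y^\circ|\le C\epsilon/L,
\end{equation*}
which is false if $L$ is chosen large enough. $\hfill\square$
\end{pf}

Thus, for $r\ge3$, either a static linear environment feedback is always safe, or no input bound suffices, even with full preview and a free initial state. For $r=2$, the same condition separates affine from nonlinear feedback. We call a controller \emph{affine} if $p(\cdot)$ depends affinely on $b(\cdot)$. This class contains the policies of \cite{Buschermoehle24}.

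\begin{prop}\label{prop:affine}
\emph{(Limits of affine feedback)} Suppose that $\mathcal Y$ is not simplicial. Let $r\ge1$, $\bar a>0$, and let $b_0$ be strictly feasible. For all sufficiently large $T$, no affine controller is safe for all strictly admissible trajectories on $[0,T]$ that start at rest in $b_0$ and have a constant input with $\|b^{(r)}\|\le\bar a$. This holds even with full preview and unbounded plant inputs.
\end{prop}
\begin{pf}
Let $\mathcal B$ be the set of feasible $d$ with $\|d\|\le1$. It contains the origin and has nonempty interior. For $d\in\mathcal B$, the trajectory $b(t)=b_0+\bar a\,t^rd/r!$ is among those considered. Suppose that safe affine controllers exist for horizons $T_m\to\infty$. Then $\psi_m(d):=r!\,p(T_m)/(\bar aT_m^r)$ is affine in $d$, and
\begin{equation*}
F\psi_m(d)\le d+r!\,b_0/(\bar aT_m^r)\qquad\forall\,d\in\mathcal B.
\end{equation*}
By Assumption~\ref{assum:bounded}, the $\psi_m$ are uniformly bounded on $\mathcal B$. Hence, a subsequence converges to an affine map $\psi$ with $F\psi(d)\le d$ on $\mathcal B$. Since $\mathcal X(0)=\{0\}$, we have $\psi(0)=0$, so $\psi(d)=Kd$ for some matrix $K$. By homogeneity, $Kb\in\mathcal X(b)$ for all feasible $b$. But then $p=Kb_\epsilon$ is safe and has $p^{(3)}=0$, contradicting Proposition~\ref{prop:jerk}. $\hfill\square$
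\end{pf}

For $r=2$, the trajectories in this proof are also trajectories of \eqref{equ:zoh}, and $b_k+\frac\delta2c_k$ is strictly feasible along them. The law \eqref{equ:dlaw} handles all of them on every horizon with $\|u_k\|\le\chi\bar a$.

\section{Example}
Consider a vehicle that must satisfy $f_i\le p\le l_j$ for $m_f$ followers and $m_l$ leaders, where safety distances are included in $f_i$ and $l_j$. Here, $n=1$ and the points $K_Ib$ are the positions of the other vehicles. By Corollary~\ref{cor:closed}, if no follower passes a leader, the controlled vehicle can stay in the gap with $(p,\dot p,\ddot p)$ in the convex hull of the corresponding triples of the others. It thus inherits every convex constraint that all of them obey, such as speed limits, acceleration limits or not reversing. This is a causal version of Ilmanen's lemma on the line, for finite maxima and minima.

While the gap is open, the law has a closed form. The ratio $(\dot f_i-\dot l_j)/(l_j-f_i)$ is a weighted mean of the closing rates to $f_i$ and $l_j$. A nonempty balanced set contains a follower and a leader. Hence, both members of a pair $(i,j)$ that maximizes this ratio attain the largest rate. With $\theta:=(p-f_i)/(l_j-f_i)$, \eqref{equ:slackjet} gives, almost everywhere,
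\begin{equation*}
\dot p=(1-\theta)\dot f_i+\theta\dot l_j,\qquad u=(1-\theta)\ddot f_i+\theta\ddot l_j.
\end{equation*}
The vehicle interpolates, according to its position, between the pair whose relative closing rate is largest.

The cone $\mathcal Y$ has $m_fm_l$ extreme rays and dimension $m_f+m_l-1$. It is therefore simplicial if and only if there is only one follower or only one leader. The smallest remaining case is the lane change, $m_f=m_l=2$, for which both obstructions can be computed by hand.

\emph{Affine feedback.} We adopt the data of \cite{Buschermoehle24} without their target region. The sampling time is $1\,$s, accelerations lie in $[-2,1]\,$m/s$^2$, and speeds lie in $[0,12]\,$m/s. All vehicles start at $8\,$m/s, with both followers $18\,$m behind both leaders after subtracting safety distances. Each of the four other vehicles either brakes fully to a standstill (0) or accelerates fully to top speed (1). After $N\ge4$ steps, these profiles are $\Delta=12N-24$ metres apart. In the order $(f_1,f_2,l_1,l_2)$, the gap never shrinks in any of the six scenarios in the identity
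\begin{equation*}
\begin{aligned}
&(1,0,1,1)+(0,1,1,1)+(0,0,0,0)\\
&\quad=(1,1,1,1)+(0,0,0,1)+(0,0,1,0).
\end{aligned}
\end{equation*}
Under an affine policy, the final positions satisfy the same identity. Measured from a stopped follower, those on the left sum to at least $2\Delta$, and those on the right to at most $\Delta+3\cdot18$. Hence, no affine policy is safe for any $N\ge7$. The law \eqref{equ:dlaw} is safe for every $N$ and respects the same speed and acceleration limits as the other vehicles.

\emph{Bounded jerk.} Let
\begin{equation*}
\begin{aligned}
f_1&=0,&f_2&=2\epsilon^2-(t+\epsilon)^2,\\
l_1&=(t-\epsilon)^2,&l_2&=2\epsilon^2.
\end{aligned}
\end{equation*}
The four differences $l_j-f_i$ are $(t-\epsilon)^2$, $2t^2$, $2\epsilon^2$ and $(t+\epsilon)^2$, so the gap is never empty. All four vehicles have zero jerk. Safety forces $p(-\epsilon)=2\epsilon^2$, $p(\epsilon)=0$ and $\dot p(0)=-2\epsilon$. By Taylor's theorem,
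\begin{equation*}
2\epsilon^2=p(\epsilon)-p(-\epsilon)-2\epsilon\dot p(0)\le\tfrac13\epsilon^3\operatorname*{ess\,sup}|p^{(3)}|.
\end{equation*}
The controlled vehicle therefore needs a jerk of at least $6/\epsilon$, although an acceleration of magnitude $2$ suffices.

\section{Conclusion}
For a double integrator with a suitable initial velocity, nonemptiness of a bounded polytope with fixed normals is enough for causal safety, with an input bound proportional to the facet accelerations. The bound is exact for two-sided constraints. For independently moving facets, affine feedback on all horizons and bounded inputs for longer integrator chains are both possible exactly when the cone of Farkas multipliers is simplicial. We have not determined the best input bound for general one-sided constraints. The proposed law also addresses safety only, and combining it with a performance objective within the same input bounds remains open.

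\appendix
\section{Proof of Lemma~\ref{lem:pair}}
\begin{pf}
Suppose that $D_P+D_Q=D_{P\cup Q}$ for all balanced $P$ and $Q$. Let $y^1,\dots,y^R$ generate the distinct extreme rays of $\mathcal Y$, and let $J_i$ be the support of $y^i$. If $y\in D_{J_i}$, then $y^i\pm\epsilon y\in\mathcal Y$ for small $\epsilon$. Extremality thus gives $D_{J_i}=\mathbb Ry^i$. Unions of balanced sets are balanced. By induction, for every $\mathcal A\subseteq\{1,\dots,R\}$,
\begin{equation}
D_{\bigcup_{i\in\mathcal A}J_i}=\operatorname{span}\{y^i\,|\,i\in\mathcal A\}.\label{equ:span}
\end{equation}
Since $\mathcal Y$ is not simplicial, the generators are linearly dependent. Write a dependency with the fewest terms as
\begin{equation*}
\sum_{i\in\mathcal A}\alpha_iy^i=\sum_{i\in\mathcal A'}\alpha_iy^i
\end{equation*}
with disjoint sets $\mathcal A,\mathcal A'$ and $\alpha_i>0$. Both sets are nonempty because the generators are nonnegative and nonzero. Moreover, $|\mathcal A'|\ge2$, since no generator is a positive combination of the others. For any $i'\in\mathcal A'$, the support of $y^{i'}$ is contained in $\bigcup_{i\in\mathcal A}J_i$. By \eqref{equ:span}, the generators indexed by $\mathcal A\cup\{i'\}$ are linearly dependent, which contradicts minimality. $\hfill\square$
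\end{pf}
\end{document}
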